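\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\dom}{dom}

\title{Decomposition into Extinction Profiles: A Short Convergence Proof
in the Spectral Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposition into Extinction Profiles}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit a scheme of Bungert, Burger, and Tenbrinck that decomposes data by
repeatedly removing the extinction profile of a gradient flow. The underlying
functional is convex, lower semicontinuous, and absolutely one-homogeneous, and
it satisfies a Poincar\'e inequality. The data lie in the closure of its domain
and are orthogonal to its null-space. Their main theorem says that the
residuals tend weakly to zero in the spectral case, that is, when all flows
involved move along eigenfunctions. We prove this theorem directly from the
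basic properties of gradient flows, by showing that the length of each step
controls the current extinction time. The proof needs neither the dual norm,
nor the extremality of the profile, nor the fact that the profile is an
eigenfunction. Under the same assumptions, a few more lines give convergence in
norm.
\end{abstract}

\section{Introduction}

Expansions in eigenfunctions, with Fourier series as the model, are a basic way
of separating the scales of a signal. Signals with jumps are better described
by eigenfunctions of nonlinear operators, such as the subdifferential of the
total variation \cite{gilboa,bgmec}. In abstract terms, one is given a convex
and absolutely one-homogeneous functional $J$ on a Hilbert space $\mathcal H$
and calls $p$ a \emph{nonlinear eigenfunction} if $\lambda p\in\partial J(p)$
for some $\lambda\in\mathbb R$. No general spectral theorem is available here,
so expansions have to be constructed. A natural starting point is the
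\emph{gradient flow}
\begin{align}\label{gradflow}\tag{GF}
\begin{cases}
u'(t)=-p(t),\quad p(t)\in\partial J(u(t)),\\
u(0)=f.
\end{cases}
\end{align}
Conditions under which its subgradients $p(t)$ are eigenfunctions, the
\emph{spectral case}, were found in \cite{bgmec} for finite and in \cite{bbcn}
for infinite dimensions. If the solution vanishes in finite time, its last
shape is described by an \emph{extinction profile} $p^*$. Such profiles were
studied for the total variation in \cite{andreu,bonforte} and for general
homogeneous functionals in \cite{bbcn,profiles}. Other ways of computing
eigenfunctions are treated in \cite{survey,laubmann}.

Bungert, Burger, and Tenbrinck \cite{bbt} proposed to subtract from $f$ its
projection onto $p^*$ and to iterate. Assuming a Poincar\'e inequality, they
showed that in the spectral case the residuals converge weakly to zero
\cite[Thm.~1]{bbt}. Their proof, the only one we know of, imports two results
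from the theory of extinction profiles in \cite{bbcn}. The first is that $p^*$
is an eigenfunction. The second is that $p^*$ attains the supremum defining the
dual norm $\|f\|_*=\sup_v\langle f,v\rangle/J(v)$. These are combined with a
lower bound for $\|p^*\|$, which comes from an embedding inequality for the
dual norm.

We show that none of these three ingredients is needed. We measure the progress
of the scheme by extinction times, and we apply the Poincar\'e inequality to
$u(t)$ \emph{before} the flow vanishes. This gives
$\langle f,u(t)\rangle\geq t\|u(t)\|/C$, an inequality that no longer contains
$J$ and hence passes to the profile by continuity alone. It says that a step of
the scheme has length at least $T/C$, where $T$ is the extinction time, and the
theorem follows at once. The only result that the proof quotes is Brezis'
theorem on gradient flows of convex functionals. We keep two elementary
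computations from earlier work and write both out: the Pythagorean identity
used in \cite{bbt}, and a differentiation along the flow from the proof of
\cite[Thm.~4.5]{bbcn}.

Section~\ref{sec:flows} fixes the assumptions and the notation. In
Section~\ref{sec:scheme} we recall the scheme and prove the theorem of
\cite{bbt}, and afterwards we strengthen its conclusion to convergence in norm.
Section~\ref{sec:application} specializes the results to the one-dimensional
total variation.

\section{Gradient Flows and Extinction Profiles}
\label{sec:flows}

Throughout, $\mathcal H$ is a real Hilbert space and
$J:\mathcal H\to[0,\infty]$ is convex and lower semicontinuous, with $J(0)=0$
and $J(cv)=|c|J(v)$ for $c\neq0$. Its domain $\dom J=\{J<\infty\}$ and its
null-space $\mathcal N(J)=\{J=0\}$ are linear subspaces. By homogeneity,
$q\in\partial J(w)$ means that
\begin{align}\label{subgradient}
\langle q,w\rangle=J(w)\qquad\text{and}\qquad
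|\langle q,v\rangle|\leq J(v)\quad\text{for all }v\in\mathcal H.
\end{align}
As in \cite{bbt}, we assume the Poincar\'e inequality
\begin{align}\label{poincare}
\|v\|\leq CJ(v)\quad\text{for all }v\in\mathcal N(J)^\perp
\end{align}
with some $C>0$, and we consider data orthogonal to $\mathcal N(J)$. Since
\eqref{gradflow} can only be solved for $f\in\overline{\dom J}$, the data range
over the closed subspace
$$\mathcal H_0:=\overline{\dom J}\cap\mathcal N(J)^\perp.$$

Brezis' theorem \cite[Thm.~3.2]{brezis} states the following. For each
$f\in\overline{\dom J}$, problem \eqref{gradflow} has a unique solution
$u\in C([0,\infty);\mathcal H)$. The functions $u$ and $J\circ u$ are Lipschitz
on $[\delta,\infty)$ for every $\delta>0$, and at every $t>0$ they have the
right derivatives
\begin{align}\label{brezis}
u'(t)=-p(t)\in-\partial J(u(t)),\qquad\frac{d}{dt}J(u(t))=-\|p(t)\|^2.
\end{align}
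All derivatives below are right derivatives, and integrals starting at $0$ are
understood as improper integrals.

Now let $0\neq f\in\mathcal H_0$. By \eqref{subgradient}, subgradients are
orthogonal to $\mathcal N(J)$, so $u$ stays in $\mathcal H_0$. As long as
$u\neq0$ we have $\frac{d}{dt}\|u\|=-J(u)/\|u\|\leq-1/C$. Hence $u$ first
reaches zero at an \emph{extinction time} $0<T<\infty$, and
$\|u(t)\|\geq(T-t)/C$ for $t<T$. From $f=\int_0^Tp(s)\,ds$ and
\eqref{subgradient} we obtain
\begin{align}\label{test}
|\langle f,v\rangle|\leq TJ(v)\quad\text{for all }v\in\dom J.
\end{align}
These are the usual estimates for extinction times (cf.~\cite{bbcn,profiles}).

An \emph{extinction profile} of $f$ is a limit
\begin{align}\label{profile}
p^*=\lim_{j\to\infty}\frac{1}{T-t_j}\int_{t_j}^Tp(s)\,ds
=\lim_{j\to\infty}\frac{u(t_j)}{T-t_j}
\end{align}
along some sequence $t_j\uparrow T$. By the above, it is a non-zero element of
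$\mathcal H_0$. Finally, we call the flow of $f$ \emph{spectral} if
$p(t)\in\partial J(p(t))$ for all $t>0$. By \eqref{subgradient}, this implies
$J(p(t))=\|p(t)\|^2$.

\section{Convergence of the Iterative Scheme}
\label{sec:scheme}

For $f\in\mathcal H_0$, the scheme of \cite{bbt} reads
\begin{align}\label{scheme}\tag{S}
f_0:=f,\qquad f_{n+1}:=f_n-c_np_n^*,\qquad
c_n:=\frac{\langle f_n,p_n^*\rangle}{\|p_n^*\|^2},
\end{align}
where $p_n^*$ is an extinction profile of $f_n$. If some $f_n$ vanishes, all
later iterates are set to zero and the series below become finite sums. We
write $T_n$ for the extinction time of $f_n$ and $d_n:=c_np_n^*$ for the $n$-th
step. Since $f_n=f_{n+1}+d_n$ is an orthogonal sum,
\begin{align}\label{pythagoras}
\|f\|^2=\|f_n\|^2+\sum_{k=0}^{n-1}\|d_k\|^2,\quad n\geq0.
\end{align}

\begin{remark}[Well-definedness]
All iterates lie in $\mathcal H_0$, so their flows exist and vanish in finite
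time. The existence of the profiles is presupposed in the definition of
\eqref{scheme}. For spectral flows it is automatic, as we check in
Proposition~\ref{prop:profile}.
\end{remark}

\subsection{The Spectral Case}
\label{sec:spectral}

As in the proof given in \cite{bbt}, the \emph{spectral case} means that the
flow of every iterate $f_n$ is spectral. This assumption enters only through
the following lemma, whose proof follows that of \cite[Thm.~4.5]{bbcn}.

\begin{lemma}\label{lem:flow}
If the flow of $f\in\mathcal H_0$ is spectral, then
$\langle f,u(t)\rangle\geq tJ(u(t))$ for all $t>0$.
\end{lemma}
\begin{proof}
Fix $s>0$. The Lipschitz function $t\mapsto\langle p(s),u(t)\rangle-J(u(t))$ on
$[s,\infty)$ vanishes at $t=s$. By \eqref{brezis} and \eqref{subgradient}, its
derivative is
$$\|p(t)\|^2-\langle p(s),p(t)\rangle=J(p(t))-\langle p(s),p(t)\rangle\geq0.$$
Therefore
\begin{align}\label{earlier}
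\langle p(s),u(t)\rangle\geq J(u(t)),\quad 0<s\leq t.
\end{align}
Integration over $s\in(0,t)$ gives
$\langle f,u(t)\rangle-\|u(t)\|^2\geq tJ(u(t))$.\qed
\end{proof}

We can now prove \cite[Thm.~1]{bbt}.

\begin{theorem}\label{thm:weak}
Assume \eqref{poincare} and let $f\in\mathcal H_0$. In the spectral case, the
iterates of \eqref{scheme} satisfy $f_n\rightharpoonup0$ in $\mathcal H$.
\end{theorem}
\begin{proof}
We may assume that no $f_n$ vanishes. By Lemma~\ref{lem:flow} and
\eqref{poincare}, the flow $u_n$ of $f_n$ satisfies
$\langle f_n,u_n(t)\rangle\geq t\|u_n(t)\|/C$. Dividing by $T_n-t$ and taking
the limit \eqref{profile}, we get
\begin{align}\label{step}
\|d_n\|=\frac{\langle f_n,p_n^*\rangle}{\|p_n^*\|}\geq\frac{T_n}{C}.
\end{align}
Thus $T_n\to0$ by \eqref{pythagoras}, and \eqref{test} yields
$\langle f_n,v\rangle\to0$ for every $v\in\dom J$. Since $(f_n)$ is a bounded
sequence in $\overline{\dom J}$, it converges weakly to zero.\qed
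\end{proof}

\subsection{Convergence in Norm}
\label{sec:norm}

The remaining results are supplements and were not used above. The scheme
\eqref{scheme} resembles projection pursuit and matching pursuit \cite{mallat},
for which convergence in norm is due to Jones \cite{jones}. His theorem
requires the selected unit vector to have, up to a fixed factor, the largest
correlation with the residual in a given dictionary. The scheme \eqref{scheme}
imposes no such rule, so we argue directly. Passing to iterates at which a
measure of the residual is minimal is a familiar device from Jones' setting and
from the analysis of the Landweber iteration \cite{hanke}. We apply it to the
extinction times.

\begin{theorem}\label{thm:strong}
Under the assumptions of Theorem~\ref{thm:weak}, one has $\|f_n\|\to0$.
\end{theorem}
\begin{proof}
Again assume that no $f_n$ vanishes. Divide the inequality of
Lemma~\ref{lem:flow} for $f_k$ by $T_k-t$ and take the limit \eqref{profile}.
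Lower semicontinuity of $J$ gives $T_kJ(p_k^*)\leq\langle f_k,p_k^*\rangle$.
Since $c_k>0$ by \eqref{step}, it follows that
$$T_kJ(d_k)\leq\langle f_k,d_k\rangle=\|d_k\|^2.$$
The times $T_n$ are positive and tend to zero, so there are infinitely many $n$
with $T_n=\min_{k\leq n}T_k$. For such $n$ and all $k<n$, estimate \eqref{test}
gives $|\langle f_n,d_k\rangle|\leq T_nJ(d_k)\leq\|d_k\|^2$. Hence, for $m<n$,
$$\|f_n\|^2=\langle f_n,f_m\rangle-\sum_{k=m}^{n-1}\langle f_n,d_k\rangle
\leq\langle f_n,f_m\rangle+\sum_{k=m}^\infty\|d_k\|^2.$$
Let $n\to\infty$ along these indices. Since $\|f_n\|$ is non-increasing and
$f_n\rightharpoonup0$, we obtain $\lim_n\|f_n\|^2\leq\sum_{k\geq m}\|d_k\|^2$.
By \eqref{pythagoras}, the right-hand side tends to zero as $m\to\infty$.\qed
\end{proof}

\begin{corollary}[Parseval identity]\label{cor:parseval}
Under the assumptions of Theorem~\ref{thm:weak}, the series $\sum_nc_np_n^*$
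converges to $f$ in norm, and
$$\|f\|^2=\sum_{n=0}^\infty c_n\langle p_n^*,f\rangle
=\sum_{n=0}^\infty c_n^2\|p_n^*\|^2.$$
\end{corollary}
\begin{proof}
The partial sums are $f-f_n$. Pairing them with $f$ gives the first identity,
which is the one in \cite{bbt}. Letting $n\to\infty$ in \eqref{pythagoras}
gives the second.\qed
\end{proof}

For completeness, we verify that the terms of this series exist and are
eigenfunctions. The argument rests on the orthogonality of increments of $p$
found in \cite{bbcn}. It also shows that, for spectral flows, it makes no
difference whether the limit \eqref{profile} is read in the weak or in the
strong sense.

\begin{proposition}\label{prop:profile}
Assume \eqref{poincare} and let $0\neq f\in\mathcal H_0$ have a spectral flow.
Then $u(t)/(T-t)$ converges in norm as $t\uparrow T$, and its limit satisfies
$p^*\in\partial J(p^*)$.
\end{proposition}
\begin{proof}
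By \eqref{subgradient}, equality holds in \eqref{earlier}. Differentiating it
in $t$ gives $\langle p(s),p(t)\rangle=\|p(t)\|^2$, that is,
$$\|p(s)-p(t)\|^2=\|p(s)\|^2-\|p(t)\|^2,\quad 0<s\leq t.$$
So $\|p(t)\|$ is non-increasing, and $p(t)$ satisfies the Cauchy criterion as
$t\uparrow T$. Its limit $p^*$ is also the limit of the averages $u(t)/(T-t)$.
Since the graph of $\partial J$ is closed, $p(t)\in\partial J(p(t))$ implies
$p^*\in\partial J(p^*)$.\qed
\end{proof}

\section{Application to the 1D Total Variation}
\label{sec:application}

Let $\mathcal H=L^2(0,1)$ and let $J$ be the total variation on $(0,1)$. The
domain of $J$ is dense and $\mathcal N(J)$ consists of the constants, so
$\mathcal H_0$ is the space of functions with zero mean. These satisfy
$\|v\|_{L^2}\leq\|v\|_{L^\infty}\leq J(v)$, which is \eqref{poincare} with
$C=1$. Moreover, the flows of this functional are spectral
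\cite[Sect.~5]{bbcn}. By Corollary~\ref{cor:parseval} and
Proposition~\ref{prop:profile}, the scheme therefore expands every
$f\in L^2(0,1)$ with zero mean into a series of total variation eigenfunctions
that converges in the $L^2$-norm. This is the decomposition computed
numerically in \cite[Sect.~4.2]{bbt}.

In this example the proof of Theorem~\ref{thm:weak} has a concrete meaning. For
$0<x<1$, the indicator function of $(0,x)$ has total variation one. Hence
\eqref{test} and \eqref{step} give
$$\sup_{0<x<1}\left|\int_0^xf_n(y)\,dy\right|\leq T_n
\leq\|f_n-f_{n+1}\|_{L^2}.$$
The right-hand side is square summable by \eqref{pythagoras}, so the primitives
of the residuals tend to zero uniformly.

\end{document}
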